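\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage}
\setlist[itemize]{leftmargin=*,itemsep=0pt}
\setlist[enumerate]{itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\adm}{\mathrm{adm}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\prf}{\mathrm{prf}}
\newcommand{\sem}{\mathrm{sem}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\stg}{\mathrm{stg}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Wtwo}{\mathrm{W[2]}}
\newcommand{\WP}{\mathrm{W[P]}}
\newcommand{\Sig}{\Sigma_2^{\mathrm p}}
\newcommand{\Sigk}{\Sigma_2^{\mathrm p}[k{*}]}
\newcommand{\Opp}[1]{\textup{$#1$-\textsc{Opp-Repair}}}
\newcommand{\Gap}[1]{\textup{$#1$-\textsc{Gap-Repair}$[g]$}}

\title{The Complexity of Opportunistic Repair in Abstract Argumentation}
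\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kim, Ordyniak, and Szeider showed that turning a set of arguments into an admissible, complete, or stable extension by $k$ changes to the set is fixed-parameter tractable on frameworks of bounded degree. They asked about the ``opportunistic'' problem, in which the framework is changed instead. We classify this problem, with parameter $k$, when a change adds or deletes an attack (possibly a self-attack). Under the stable semantics it is known to be solvable in polynomial time. The preferred, semi-stable, and stage semantics coincide with the stable one on bipartite frameworks, but their repair problems turn out to be much harder.
\begin{itemize}
\item Under the semi-stable and stage semantics the problem is $\Sigk$-complete and $\Sig$-complete, even on bipartite frameworks of maximum degree $3$. For the stage semantics this settles a case left open by Wallner, Niskanen, and J\"arvisalo.
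\item Under the preferred semantics it is $\WP$-complete on bipartite frameworks of maximum degree $3$, and $\Sigk$-complete on arbitrary frameworks of maximum degree $3$.
\item Under the complete semantics it is $\Wtwo$-complete, but fixed-parameter tractable for bounded degree.
\end{itemize}
The parameterized lower bounds in the first two items hold even for distinguishing at most $k$ changes from more than $g(k)$ changes, for every computable function $g$.
\end{abstract}

\section{Introduction}

Dung's argumentation frameworks~\cite{Dung95} describe a dispute by a directed graph whose vertices are arguments and whose edges are attacks. A semantics specifies which sets of arguments, called extensions, are tenable positions.

As a dispute develops, a position may cease to be tenable. One can then change either the position or the framework. Kim, Ordyniak, and Szeider~\cite{KOS14} studied the first option. Their problem \textsc{Repair} asks for an extension within distance $k$ of a given set. They proved that it is W[1]-hard, and that it becomes fixed-parameter tractable on frameworks of bounded degree under the admissible, complete, and stable semantics. At the end of their paper they proposed a parameterized analysis of the second option, which they called \emph{opportunistic} repair.

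The second option is also known as \emph{enforcement}. It goes back to Baumann and Brewka~\cite{BB10} and Baumann~\cite{Baumann12}. Coste-Marquis et al.~\cite{CKMM15} introduced the version in which the arguments stay fixed and attacks are added or deleted. Wallner, Niskanen, and J\"arvisalo~\cite{WNJ17} investigated its classical complexity. They showed that making a given set an extension with few changes (\emph{strict} enforcement) is polynomial for the admissible and stable semantics, NP-complete for the complete semantics, and $\Sig$-complete for the preferred and semi-stable semantics. For the stage semantics they left a gap between coNP-hardness and membership in $\Sig$.

We are not aware of work that closes this gap or gives the parameterized analysis. In particular, it is natural to ask how far the tractability result of~\cite{KOS14} extends to opportunistic repair. Bipartite frameworks of bounded degree are the most favorable test case. On them the preferred, semi-stable, and stage extensions are just the stable ones. Hence extensions can be recognized in polynomial time, and \textsc{Repair} is fixed-parameter tractable under all six semantics.

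\paragraph{New Contribution}
We show that, under standard assumptions, the tractability result extends to the admissible, complete, and stable semantics and to none of the other three, even in this favorable case. Figure~\ref{fig:results} gives the classification.
\begin{itemize}
\item For the \emph{semi-stable} and \emph{stage} semantics, opportunistic repair has its full complexity on bipartite frameworks of maximum degree $3$. It is complete for $\Sig$ and for the parameterized class $\Sigk$, which contains both $\WP$ and para-coNP. For the stage semantics the frameworks can also be taken acyclic.
\item For the \emph{preferred} semantics, bipartiteness lowers the complexity from $\Sigk$ to $\WP$. Both completeness results hold for maximum degree $3$.
\item For the \emph{complete} semantics the problem is $\Wtwo$-complete, and a degree bound makes it fixed-parameter tractable.
\end{itemize}
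The parameterized lower bounds in the first two items also apply to approximation within any computable function of $k$. In our positive instances, $k$ new self-attacks suffice. In our negative instances, no modification confined to $g(k)$ arguments works, whatever its form. The bounds therefore persist if one may also reverse attacks and add or delete arguments.

\begin{figure}[t]
\centering
\begin{tabular}{@{}l@{\qquad}llll@{}}
\toprule
$\sigma$ & general & bounded degree & bipartite & bipartite, bounded degree\\
\midrule
$\adm$, $\stb$ & P & P & P & P\\
$\com$ & $\Wtwo$-c & FPT & $\Wtwo$-c & FPT\\
$\prf$ & $\Sigk$-c & $\Sigk$-c & $\WP$-c & $\WP$-c\\
$\sem$, $\stg$ & $\Sigk$-c & $\Sigk$-c & $\Sigk$-c & $\Sigk$-c\\
\bottomrule
\end{tabular}
\caption{Opportunistic repair, parameterized by the number of changed attacks (``c'' stands for complete). Hardness for bounded degree holds for degree $3$. The first row is from~\cite{WNJ17}.}
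\label{fig:results}
\end{figure}

Our proofs use several earlier ideas. Dvo\v{r}\'ak, Ordyniak, and Szeider~\cite{DOS12} and Dvo\v{r}\'ak~\cite{Dvorak12} showed that acceptance problems are hard on frameworks that are close to bipartite or, for the stage semantics, close to acyclic. Here the repair itself creates such a framework. The new difficulty is to make a construction of bounded degree withstand every other small modification. We obtain the necessary gaps by adapting a hashing argument of Marx~\cite{Marx13} and by a coding argument in the spirit of Umans~\cite{Umans99}. Our simulation of gates by arguments follows the usual translation of formulas into frameworks~\cite{DT96}.

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite directed graph $F=(X,A)$, possibly with loops. We say that $x$ \emph{attacks} $y$ if $(x,y)\in A$, and that a set attacks $y$ if one of its members does. Two distinct arguments are \emph{neighbors} if one attacks the other. Degrees and distances refer to this relation. An AF is \emph{bipartite} if $X$ splits into two sides such that every attack joins different sides, and \emph{acyclic} if it has no directed cycle. In both cases it has no self-attacks. We write $F[U]$ for the AF induced by $U\subseteq X$.

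A set $S\subseteq X$ is \emph{conflict-free} if it attacks none of its members. It \emph{defends} $x$ if it attacks every attacker of $x$. Its \emph{range} $S^+$ consists of $S$ and the arguments attacked by $S$. A conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends all its members;
\item \emph{complete} ($\com$) if it defends exactly its members;
\item \emph{preferred} ($\prf$) if it is an inclusion-maximal admissible set;
\item \emph{semi-stable} ($\sem$) if it is admissible and no admissible $T$ has $S^+\subsetneq T^+$;
\item a \emph{stage} extension ($\stg$) if no conflict-free $T$ has $S^+\subsetneq T^+$;
\item \emph{stable} ($\stb$) if $S^+=X$.
\end{itemize}
The family of $\sigma$-extensions of $F$ is denoted by $\sigma(F)$. Preferred extensions are complete, and in a bipartite AF they are stable~\cite{Dung95}. Thus a bipartite AF has a stable extension and satisfies $\prf(F)=\sem(F)=\stg(F)=\stb(F)$.

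Adding self-attacks to the arguments of a set $K$ has a simple effect. The conflict-free (admissible) sets of the new AF are the conflict-free (admissible) sets of the old AF that avoid $K$, and their ranges do not change.

\paragraph{Parameterized Complexity}
We follow the terminology of~\cite{FG06}. A problem with input size $n$ and parameter $k$ is \emph{fixed-parameter tractable} (FPT) if it can be solved in \emph{fpt-time} $f(k)n^{O(1)}$ for a computable $f$. An \emph{fpt-reduction} is a many-one reduction that runs in fpt-time and bounds the new parameter by a computable function of the old one.

\textsc{Hitting Set}, parameterized by the solution size, is $\Wtwo$-complete. So is the problem of satisfying a CNF formula by an assignment of \emph{weight} at most $k$, that is, with at most $k$ true variables. The class $\WP$ consists of the problems that can be solved in fpt-time with $f(k)\log n$ nondeterministic bits. The following problem is complete for the class $\Sigk$ of de Haan and Szeider~\cite{dHS17}.
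\begin{quote}
\textsc{Weighted $\exists\forall$-Satisfiability}\\
\emph{Instance:} A Boolean circuit $\Phi(V,Y)$ and an integer $k\ge1$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there an assignment of weight $k$ to $V$ that makes $\Phi$ true for all assignments to $Y$?
\end{quote}
Its restriction to $Y=\emptyset$ is $\WP$-complete~\cite{FG06}.

\section{Problems for Changing a Framework}

Let $\sigma$ be one of the six semantics. Our main problem is the following.
\begin{quote}
\Opp{\sigma}\\
\emph{Instance:} An AF $F=(X,A)$, a set $S\subseteq X$, and an integer $k\ge 0$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there an AF $F'=(X,A')$ with $|A\bigtriangleup A'|\le k$ and $S\in\sigma(F')$?
\end{quote}
Restrictions such as bipartiteness always concern the input $F$.

For the lower bounds we allow more general modifications. Given $F$, $S$, and $Z\subseteq X$, an AF $F'=(X',A')$ is a \emph{$Z$-variant} of $F$ if $S\cup(X\setminus Z)\subseteq X'$ and $A$ and $A'$ contain the same attacks with at least one end in $X\setminus Z$. Any number of new arguments may be present. Let $g$ be a computable function. As increasing $g$ only strengthens our results, we assume $g(k)\ge 2k$.
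\begin{quote}
\Gap{\sigma}\\
\emph{Instance:} An AF $F=(X,A)$, a set $S\subseteq X$, and an integer $k\ge1$.\\
\emph{Parameter:} $k$.\\
\emph{Yes-instances:} Adding at most $k$ self-attacks makes $S$ a $\sigma$-extension.\\
\emph{No-instances:} $S$ is not a $\sigma$-extension of any $Z$-variant of $F$ with $|Z|\le g(k)$.
\end{quote}
Changing $k$ attacks gives a $Z$-variant with $|Z|\le2k$. So every reduction to \Gap{\sigma} is a reduction to \Opp{\sigma}. For maximum degree $3$ and $g(k)\ge4k$, this remains true if reversing an attack, adding an isolated argument, and deleting an argument also count as single changes.

\section{Hardness Results}

Most of this section is devoted to the following two theorems.

\begin{theorem}\label{thm:range}
Let $\sigma\in\{\sem,\stg\}$. For every computable $g$, \Gap{\sigma} is $\Sigk$-hard on bipartite AFs of maximum degree $3$. If $g(k)=ck$ for a constant $c$, then it is also $\Sig$-hard on these AFs under polynomial-time reductions. For $\sigma=\stg$ both statements hold on AFs that are in addition acyclic.
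\end{theorem}

\begin{theorem}\label{thm:prf}
For every computable $g$, \Gap{\prf} is $\Sigk$-hard on AFs of maximum degree $3$, and $\WP$-hard on bipartite AFs of maximum degree $3$.
\end{theorem}

Both proofs start from the same problem on circuits. A \emph{selector circuit} is a monotone circuit $C$ without constants whose inputs are divided into \emph{selectors} $x_i$ and \emph{pairs} $(y_h,y'_h)$. An assignment is \emph{consistent} if it makes at most one member of each pair true. A set $B$ of selectors \emph{blocks} $C$ if no consistent assignment that makes all of $B$ false satisfies $C$. Let $\tau(C)$ be the least size of a blocking set, or $\infty$ if there is none.

\begin{lemma}\label{lem:gap}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every computable $f$ with $f(k)\ge k$, it is $\Sigk$-hard to distinguish $\tau(C)\le k$ from $\tau(C)>f(k)$. For circuits without pairs this is $\WP$-hard.
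\item For every integer $c\ge1$, it is $\Sig$-hard under polynomial-time reductions to distinguish $\tau(C)\le k$ from $\tau(C)>ck$, with $k$ given in unary.
\end{enumerate}
\end{lemma}

\begin{proof}
For a circuit $\Psi$, let $\widehat\Psi$ be the monotone circuit obtained by pushing all negations to the inputs and treating the literals as separate inputs. We may use constants, since they can be eliminated afterwards. If the entire circuit becomes constant, then the answer is known and we output a trivial instance.

(a) We adapt the argument of Marx~\cite{Marx13} for monotone circuits. Let $(\Phi(V,Y),k)$ be an instance of \textsc{Weighted $\exists\forall$-Satisfiability}. Index $V$ by $\ell$-bit numbers, where $\ell=O(\log|V|)$. Construct a circuit $\Psi(a_1,\dots,a_k,y)$ that outputs $0$ exactly if the $a_i$ are indices of distinct variables and $\Phi$ is true under $y$ and the corresponding assignment of weight $k$. The instance is positive if and only if some $a$ has $\Psi(a,y)=0$ for all $y$.

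Introduce a selector $x_{i,v}$ for all $1\le i\le k$ and $0\le v<2^\ell$. Let $P$ consist of the first $f(k)^2\ell+1$ primes. For each $p\in P$ and $r\in\{0,\dots,p-1\}^k$, take a copy $\Psi_{p,r}$ of $\widehat\Psi$. It has its own pairs for the literals of $Y$. Its input for the literal ``bit $j$ of $a_i$ equals $b$'' is
\[
\bigwedge\{\,x_{i,v} : v\equiv r_i \ (\mathrm{mod}\ p)\text{ and bit $j$ of $v$ differs from $b$}\,\}.
\]
Put $C=\bigvee_{p}\bigwedge_r\Psi_{p,r}$. There are $(f(k)+\ell)^{O(k)}$ copies. Since $\ell$ is logarithmic, the construction takes fpt-time. If $Y=\emptyset$, then $C$ has no pairs.

Suppose that $\Psi(a,y)=0$ for all $y$, and consider a consistent assignment that makes $x_{1,a_1},\dots,x_{k,a_k}$ false. Given $p$, let $r_i=a_i\bmod p$. In $\Psi_{p,r}$, every literal that is false under $a$ receives the value $0$. So the inputs of this copy are bounded above by the literal values of some $(a,y)$, and it outputs $0$. Thus $C$ outputs $0$, which shows $\tau(C)\le k$.

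Now suppose that every $a$ has some $y$ with $\Psi(a,y)=1$. Let $B$ be a set of at most $f(k)$ selectors, and make exactly the selectors outside $B$ true. A positive number below $2^\ell$ has at most $\ell$ prime divisors. Hence, for some $p\in P$, distinct numbers $v$ that occur in $B$ are distinct modulo $p$. Fix $r$. For each $i$ there is at most one $v\equiv r_i\pmod p$ with $x_{i,v}\in B$. Let $a_i$ be this number if it exists, and $0$ otherwise. Every literal that is true under $a$ receives the value $1$ in $\Psi_{p,r}$, so we can satisfy this copy using its own pairs. Doing so for all $r$ satisfies $C$. Hence $\tau(C)>f(k)$.

(b) It is $\Sig$-hard to decide, for a circuit $\Psi$, whether some $a\in\{0,1\}^n$ has $\Psi(a,y)=0$ for all $y$. Let $P$ consist of the first $q=2cn^2+1$ primes, and put $k=nq$. The selectors are indexed by the triples $(i,p,r)$ with $1\le i\le n$, $p\in P$, and $0\le r<p$. Writing $a_{\le i}$ for the number with binary digits $a_1\dots a_i$, define the $k$-element set
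\[
\code(a)=\{\,(i,p,a_{\le i}\bmod p): 1\le i\le n,\ p\in P\,\}.
\]

Let $B$ be a set of at most $ck$ triples. Call a number $v<2^i$ \emph{visible at level $i$} if $(i,p,v\bmod p)\in B$ for all $p\in P$. Two such numbers agree modulo at most $n$ primes. If $2cn$ numbers were visible at one level, we would get
\[
|B|\ge 2cnq-\tbinom{2cn}{2}n\ge 2cnq-2c^2n^3>cnq=ck.
\]
So fewer than $2cn$ numbers are visible at each level. By extending visible prefixes one bit at a time, we can list all $a$ with $\code(a)\subseteq B$ in polynomial time.

Consequently, the following property of $B$ has certificates that can be checked in polynomial time: $|B|\le ck$, and every $a$ with $\code(a)\subseteq B$ has some $y$ with $\Psi(a,y)=1$. Construct a circuit $\Theta(z,w)$ that checks a certificate $w$ for the set with characteristic vector $z$. Let
\[
C=\widehat\Theta\wedge\bigwedge_{e}(x_e\vee z_e),
\]
where $e$ ranges over the triples and the two literals of each variable of $\Theta$ form a pair. By monotonicity, it suffices to consider assignments that make exactly one member of each pair true. Thus $B$ fails to block $C$ if and only if some superset of $B$ has the property. If $\Psi(a,y)=0$ for all $y$, then $\code(a)$ blocks $C$. If there is no such $a$, then every set of size at most $ck$ has the property.
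\end{proof}

The next lemma deals with arbitrary modifications of an AF. Let $\sigma\in\{\prf,\sem,\stg\}$. We say that $T$ \emph{beats} $S$ if
\begin{itemize}
\item $\sigma=\prf$, $T$ is admissible, and $S\subsetneq T$; or
\item $\sigma=\sem$, $T$ is admissible, and $S^+\subsetneq T^+$; or
\item $\sigma=\stg$, $T$ is conflict-free, and $S^+\subsetneq T^+$.
\end{itemize}

\begin{lemma}\label{lem:local}
Suppose that $T$ beats $S$ in $F$, and that every argument of $Z$ has distance at least $2$ from $S\bigtriangleup T$. Then $S\notin\sigma(F')$ for every $Z$-variant $F'$ of $F$.
\end{lemma}

\begin{proof}
Let $D=S\bigtriangleup T$, and let $N$ consist of $D$ and its neighbors. As $N\cap Z=\emptyset$, the arguments of $N$ occur in $F'$ and take part in the same attacks as in $F$. Assume that $S\in\sigma(F')$. We derive a contradiction by showing that $T$ beats $S$ in $F'$.

An attack of $F'$ within $T$ either has an end in $D$, and so belongs to $F$, or has both ends in $S$. Both cases are impossible, so $T$ is conflict-free in $F'$.

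Let $\sigma\in\{\prf,\sem\}$, and let $v$ attack $x\in T$ in $F'$. If $v\in N$, then $v$ attacks $x$ in $F$. So $T$ attacks $v$ in $F$, and hence in $F'$. If $v\notin N$, then $x\notin D$ and thus $x\in S$. Some $s\in S$ attacks $v$ in $F'$. Again $s\notin D$, so $s\in T$. Therefore $T$ is admissible in $F'$.

Finally, let $\sigma\in\{\sem,\stg\}$. In each of the two AFs, the ranges of $S$ and $T$ agree outside $N$. Inside $N$, each range is the same in $F$ as in $F'$. So $S^+\subsetneq T^+$ also holds in $F'$.
\end{proof}

We describe our AFs by means of \emph{networks}. A network is a monotone circuit that may contain directed cycles. Its \emph{nodes} are inputs, AND gates, and OR gates. A gate with one predecessor is an \emph{identity gate} and counts as an OR gate. We always normalize a network by replacing each gate with a binary tree of gates of its type, distributing each value through a binary \emph{fan-out tree} of identity gates, and inserting further identity gates. In this way every gate has one or two predecessors, every node meets at most three wires, and every node that we name has at most one incoming and one outgoing wire.

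The \emph{AF of a network} has the nodes as arguments, together with further arguments called \emph{guards}.
\begin{itemize}
\item An OR gate has one guard, which is attacked by all predecessors of the gate.
\item An AND gate has one guard for each predecessor, which is attacked by that predecessor.
\item Every guard attacks its gate.
\end{itemize}
This AF has maximum degree at most $3$. It is bipartite, with the nodes on one side and the guards on the other.

For an acyclic network and an assignment $\alpha$ to its inputs, let $E(\alpha)$ consist of the true nodes and the guards that no true node attacks. Induction in topological order shows that $E(\alpha)$ is the unique set $T$ of nodes and guards that contains exactly the true inputs and satisfies
\begin{equation}\label{eq:eval}
v\in T\iff\text{no attacker of $v$ is in $T$}
\end{equation}
for every gate and every guard $v$.

\begin{lemma}\label{lem:range}
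Let $\sigma\in\{\sem,\stg\}$. Given a selector circuit $C$ and an integer $G\ge1$, one can construct in time polynomial in $|C|+G$ a bipartite AF $F$ of maximum degree at most $3$ and a set $S$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\tau(C)\le k$, then adding at most $k+3$ self-attacks makes $S$ a $\sigma$-extension;
\item if $\tau(C)>10G$, then $S$ is not a $\sigma$-extension of any $Z$-variant of $F$ with $|Z|\le G$.
\end{enumerate}
For $\sigma=\stg$ the AF $F$ is acyclic.
\end{lemma}

\begin{proof}
Let $m$ be the power of two with $10G<m\le20G$. Both constructions use the same acyclic network, which contains $m$ copies of $C$.

There is a \emph{global} variable $x_i$ for each selector. For each $1\le j\le m$ there are variables \emph{local to $j$}: one variable $s_j$, a variable $e_{ij}$ for each selector $x_i$, and a variable $y_{hj}$ for each pair $(y_h,y'_h)$. Every variable $z$ gives two inputs $\on(z)$ and $\off(z)$ of the network. The copy $C_j$ of $C$ receives $\on(x_i)\wedge\on(e_{ij})$ in place of $x_i$, and $(\on(y_{hj}),\off(y_{hj}))$ in place of $(y_h,y'_h)$. The network computes the nodes
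\begin{align*}
o_j&=\on(s_j)\wedge C_j \qquad (1\le j\le m),\\
t_0&=\bigvee_z\big[\on(z)\wedge\off(z)\big],\\
t_1&=\bigwedge_z\big[\on(z)\vee\off(z)\big]\ \wedge\
\bigwedge_i\Big[\off(x_i)\vee\bigvee_j\on(e_{ij})\Big]\ \wedge\
\bigwedge_j\ \bigwedge_{z\text{ local to }j}\big[\off(z)\vee o_j\big].
\end{align*}
We call the expressions in square brackets \emph{tests}. An assignment is \emph{quiet} if it gives $t_0=0$ and $t_1=1$. A quiet assignment makes exactly one of $\on(z)$ and $\off(z)$ true, and we say accordingly that $z$ is on or off. Let $\alpha_0$ be the assignment in which all variables are off. It is quiet and makes every $o_j$ false.

\begin{claim}\label{clm:yes}
If $B$ blocks $C$, then $\alpha_0$ is the only quiet assignment in which all $x_i\in B$ are off.
\end{claim}

In such an assignment, each $C_j$ receives a consistent assignment that makes $B$ false. So every $o_j$ is false. The last group of tests in $t_1$ forces all local variables to be off. The middle group then forces all global variables to be off, which proves the claim.

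\begin{claim}\label{clm:no}
Let $\tau(C)>10G$, and let $Y$ be a set of at most $10G$ nodes. Then some quiet assignment $\alpha$ makes some $o_j$ true and gives every node of $Y$ the same value as $\alpha_0$ does.
\end{claim}

We divide the nodes into disjoint groups. The group of the selector $x_i$ consists of $\on(x_i)$ and $\off(x_i)$, their fan-out trees, and the gates of the three tests in which they occur. The group of the copy $j$ consists of the inputs of the variables local to $j$, the gates $\on(x_i)\wedge\on(e_{ij})$, the gates of $C_j$, the gates forming the conjunction $o_j$, and the fan-out trees of all these nodes. It also contains the gates of the tests $[\on(z)\wedge\off(z)]$, $[\on(z)\vee\off(z)]$, and $[\off(z)\vee o_j]$ for $z$ local to $j$. The remaining nodes combine the tests into $t_0$ and $t_1$. Each of them has the same value under all quiet assignments.

As $m>10G$, the group of some copy $j$ misses $Y$. Let $B$ be the set of selectors whose groups meet $Y$. Since $|B|<\tau(C)$, there is a consistent satisfying assignment $\beta$ of $C$ that makes $B$ false. Define $\alpha$ by switching on $s_j$, the variables $x_i$ and $e_{ij}$ with $\beta(x_i)=1$, and the variables $y_{hj}$ with $\beta(y_h)=1$. All other variables are off. By monotonicity $o_j$ is true, and inspection of the tests shows that $\alpha$ is quiet.

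For $x_i\in B$, the variable $x_i$ and all variables $e_{ij'}$ are off. So no node in the group of $x_i$ changes its value. For a copy $j'\ne j$, all local variables are off and all gates $\on(x_i)\wedge\on(e_{ij'})$ remain false. So no node in the group of $j'$ changes its value either. This proves the claim.

Let $\rho$ be the unique guard of $t_1$. Then $\alpha$ is quiet if and only if $E(\alpha)$ contains neither $t_0$ nor $\rho$. For a blocking set $B$, put
\[
K_B=\{t_0,\rho\}\cup\{\on(x_i):x_i\in B\}.
\]
By Claim~\ref{clm:yes}, $E(\alpha)$ avoids $K_B$ if and only if $\alpha=\alpha_0$.

\medskip\noindent\emph{The stage semantics.}
Obtain $F=(X,A)$ from the AF of the network by adding, for each input $v=\off(z)$, a new argument $\bar v$ that attacks $v$. Then $F$ is acyclic and bipartite, and its maximum degree is at most $3$. Extend $E(\alpha)$ by including $\bar v$ exactly if $v$ is false, and let $S=E(\alpha_0)$.

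Let $M$ be the set of unattacked arguments, that is, the inputs $\on(z)$ and the arguments $\bar v$. A set $T$ is conflict-free with $T^+\supseteq X\setminus M$ if and only if \eqref{eq:eval} holds at every argument outside $M$. These sets are precisely the sets $E(\alpha)$. The range of $E(\alpha)$ is $(X\setminus M)\cup(E(\alpha)\cap M)$, and $E(\alpha)\cap M$ is empty exactly for $\alpha=\alpha_0$. Hence the sets that beat $S$ are the sets $E(\alpha)$ with $\alpha\ne\alpha_0$.

If $B$ blocks $C$, then all these sets meet $K_B$, while $S$ does not. Adding self-attacks on $K_B$ therefore makes $S$ a stage extension. This gives (i).

For (ii), let $|Z|\le G$, and let $Y$ be the set of nodes within distance $2$ of $Z$. Then $|Y|\le(1+3+6)G=10G$. Take $\alpha$ from Claim~\ref{clm:no}. As $\alpha\neq\alpha_0$, the set $E(\alpha)$ beats $S$. Every argument of $S\bigtriangleup E(\alpha)$ is a node whose value has changed or a neighbor of such a node. It thus has distance at least $2$ from $Z$, and Lemma~\ref{lem:local} applies.

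\medskip\noindent\emph{The semi-stable semantics.}
Start again from the AF of the network. This time add, for \emph{every} input $v$, an argument $\bar v$ and both attacks between $v$ and $\bar v$. Let $X_0$ be the resulting set of arguments, and include $\bar v$ in $E(\alpha)$ exactly if $v$ is false. The stable extensions of the AF on $X_0$ are precisely the sets $E(\alpha)$.

To obtain $F$, add a complete binary tree $U$ with root $u$ and leaves $w_1,\dots,w_m$, in which each argument attacks its children. Let $o_j$ attack $w_j$ for each $j$. All leaves have the same depth, so $F$ is bipartite. Its maximum degree is at most $3$, because $o_j$ meets at most two wires. No attack goes from $U$ to $X_0$, so every $E(\alpha)$ is admissible in $F$. Its range consists of $X_0$ and the leaves $w_j$ for which $o_j$ is true. Let $S=E(\alpha_0)$, so that $S^+=X_0$.

For (i), let $B$ block $C$ and add self-attacks on $K_B\cup\{u\}$. The set $S$ remains admissible. Let $T$ be admissible in the new AF with $T^+\supseteq X_0$. Then $T\cap X_0$ is a stable extension of $F[X_0]$ that avoids $K_B$, so it equals $S$. Suppose that $T$ meets $U$, and take $v\in T\cap U$ of least depth. Then $v\neq u$, and $T$ must attack the parent of $v$. But the only attacker of this parent is its own parent, or itself if it is the root. This contradicts the choice of $v$. Hence $T=S$, and $S$ is semi-stable.

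For (ii), choose $Y$ and $\alpha$ as for the stage semantics. Some $o_j$ is true, so $E(\alpha)$ beats $S$, and Lemma~\ref{lem:local} applies as before.
\end{proof}

\begin{lemma}\label{lem:prf}
Given a selector circuit $C$ and an integer $G\ge1$, one can construct in time polynomial in $|C|+G$ an AF $F$ of maximum degree at most $3$ such that \textup{(i)} and \textup{(ii)} of Lemma~\ref{lem:range} hold for $\sigma=\prf$ and $S=\emptyset$. If $C$ has no pairs, then $F$ is bipartite.
\end{lemma}

\begin{proof}
Let $m=10G+1$. We use a cyclic network with a single input $u$. It contains copies $C_1,\dots,C_m$ of $C$ with outputs $o_1,\dots,o_m$. The copies share the selector nodes $x_i$, and $C_j$ has its own pair nodes $y_{hj}$ and $y'_{hj}$. We call all these nodes \emph{entries} and define them by
\[
x_i=u\vee o_1\vee\dots\vee o_m,\qquad y_{hj}=u\vee o_j,\qquad y'_{hj}=u\vee o_j .
\]
Every directed cycle of the network contains an entry and an output. Let $F$ be the AF of the network together with both attacks between $y_{hj}$ and $y'_{hj}$, for all $h$ and $j$. Entries meet at most two wires, so the maximum degree is at most $3$. Without pairs, $F$ is bipartite.

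For (i), let $B$ block $C$, and add self-attacks on $B\cup\{u\}$. Let $T$ be admissible in the new AF. We must show that $T$ is empty.

\begin{claim}
$T$ contains no node.
\end{claim}

The set $T$ attacks the guards of all its gates. So an AND gate in $T$ has all its predecessors in $T$, and an OR gate in $T$ has at least one. If $o_j\in T$, then making exactly the entries in $T$ true satisfies $C_j$. Since $T$ is conflict-free, this assignment is consistent and makes $B$ false, which is impossible. Hence $T$ contains no output, and so no directed cycle of the network. But $u\notin T$, so every node in $T$ has a predecessor in $T$. The claim follows.

\begin{claim}
$T$ contains no guard.
\end{claim}

Let $Q$ be the set of gates that have a guard in $T$. Every node attacking such a guard is attacked by $T$, and so lies in $Q$ by the previous claim. Thus every gate in $Q$ has a predecessor in $Q$, and every OR gate in $Q$ has all its predecessors in $Q$. Each entry can be reached from $u$ through OR gates alone, and $u\notin Q$. So $Q$ contains no entry, and hence no directed cycle. It follows that $Q=\emptyset$, which proves the claim and (i).

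For (ii), let $|Z|\le G$, and let $Y$ be the set of nodes within distance $1$ of $Z$. We again form disjoint groups. The group of a selector $x_i$ consists of $x_i$, the tree of OR gates defining it, and its fan-out tree. The group of the copy $j$ consists of the gates of $C_j$, the output $o_j$, the pair nodes of $C_j$ with their defining gates, and the fan-out trees of these nodes.

Since $|Y|\le4G$, the group of some copy $j$ misses $Y$. Also, $C$ has a consistent satisfying assignment in which all selectors whose groups meet $Y$ are false. Apply this assignment to the entries of $C_j$. Let $T$ consist of the true entries, their fan-out trees, the true gates of $C_j$ including $o_j$, and, for each true entry, the path from $o_j$ to that entry through its defining OR gates.

Then $T$ is nonempty and avoids $Y$. It is conflict-free, because it consists of nodes and the assignment is consistent. It attacks all guards of its members, and each pair node defends itself against its partner. So $T$ beats $\emptyset$, and Lemma~\ref{lem:local} applies.
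\end{proof}

Theorems~\ref{thm:range} and~\ref{thm:prf} now follow. Apply Lemma~\ref{lem:gap}(a) with $f(k)=10g(k+3)$. Map the resulting instance $(C,k)$ to $(F,S,k+3)$, using Lemma~\ref{lem:range} or Lemma~\ref{lem:prf} with $G=g(k+3)$. For the $\Sig$-hardness we may assume that $c$ is an integer, and we use Lemma~\ref{lem:gap}(b) with the constant $40c$. Then $10G=10c(k+3)\le40ck$, and the reduction takes polynomial time.

\bigskip\noindent
We turn to the complete semantics.

\begin{theorem}\label{thm:com}
\Opp{\com} is $\Wtwo$-hard, even on acyclic bipartite AFs.
\end{theorem}

The proof uses a formula for the cheapest repair, which we will need again in the next section. Call $U\subseteq X\setminus S$ \emph{feasible} if $S\ne\emptyset$ or $U=X$. Let $\cost(U)$ be the sum of the following four numbers, computed in $F$:
\begin{enumerate}[label=(\arabic*)]
\item the number of attacks within $S$;
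\item the number of attacks between $S$ and $U$, in either direction;
\item the number of arguments outside $S\cup U$ that $S$ does not attack;
\item the number of arguments in $U$ that have no attacker in $U$.
\end{enumerate}

\begin{lemma}\label{lem:cost}
The least number of changes that make $S$ a complete extension is the minimum of $\cost(U)$ over all feasible $U$. It is attained by a repair in which $S$ has range $X\setminus U$ and the only changes within $U$ are self-attacks added to the arguments counted in \textup{(4)}.
\end{lemma}

\begin{proof}
In any AF, $S$ is admissible with range $X\setminus U$ exactly if the numbers (1)--(3) are zero. In that case $S$ defends no argument that it attacks, and it defends $v\in U$ exactly if $v$ has no attacker in $U$. So $S$ is complete with range $X\setminus U$ exactly if all four numbers are zero, which requires $U$ to be feasible. A single change reduces their sum by at most one. Conversely, for feasible $U$ we can delete the attacks counted in (1) and (2), attack each argument counted in (3) from $S$, and add a self-attack to each argument counted in (4).
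\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:com}]
Let $(V,\mathcal H,k)$ be an instance of \textsc{Hitting Set}. Take as arguments the elements of $V$, one further argument $s$, and $2k+1$ copies of each $H\in\mathcal H$. Let $s$ attack all of $V$, and let $v\in V$ attack all copies of the sets that contain $v$. This AF is acyclic and bipartite. Put $S=\{s\}$.

Every element of $U\cap V$ contributes $2$ to $\cost(U)$. A copy of $H$ contributes $0$ if it lies in $U$ and $H\cap U\ne\emptyset$, and $1$ otherwise. Hence some $U$ has cost at most $2k$ if and only if $\mathcal H$ has a hitting set of size at most $k$.
\end{proof}

\section{Tractability and Membership Results}

We now supply the upper bounds of Figure~\ref{fig:results}. They show that each of our hardness results is a completeness result for \Opp{\sigma}.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
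\item For $\sigma\in\{\prf,\sem,\stg\}$, \Opp{\sigma} is in $\Sigk$ and in $\Sig$.
\item \Opp{\com} is in $\Wtwo$. On AFs of maximum degree $\Delta$ it can be solved in time $(\Delta+2)^k|X|^{O(1)}$.
\item On bipartite AFs, \Opp{\prf} is in $\WP$. On acyclic AFs it has the same positive instances as \Opp{\com}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $k\le|X|^2$. For each pair in $X\times X$, introduce an existential variable that says whether this attack is changed. Add $k$ unused existential variables, so that the weight can be made exactly $k$. Universal variables describe a set $T\subseteq X$. A formula of polynomial size expresses that, in the changed AF, $S$ is admissible (conflict-free if $\sigma=\stg$) and $T$ does not beat $S$. This gives both memberships. The second was already noted in~\cite{WNJ17}.

(b) First delete all attacks within $S$ and decrease $k$ accordingly, rejecting if it becomes negative. We encode Lemma~\ref{lem:cost} by a CNF formula. It has a variable $d_e$ for each attack $e$ between $S$ and $X\setminus S$, a variable $a_v$ for each $v\notin S^+$, and a variable $l_v$ for each $v\notin S$. These pay for the terms (2), (3), and (4), respectively.

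For $v\notin S$ we express $v\in U$ by a literal $[v]$. If $v\notin S^+$, then $[v]=\neg a_v$. Otherwise $[v]=d_e$ for one fixed attack $e$ from $S$ to $v$. The clauses for $v\notin S$ are
\[
[v]\rightarrow d_e\quad\text{for each attack $e$ between $v$ and $S$},
\qquad\qquad
[v]\rightarrow l_v\vee\bigvee_{w\notin S,\ (w,v)\in A}[w].
\]
If $S=\emptyset$, we add the unit clauses $[v]$. For every feasible $U$, the least weight of a satisfying assignment that describes $U$ is $\cost(U)$. This proves membership in $\Wtwo$.

After discarding tautologies, every clause has at most $\Delta+2$ literals. Start from the all-false assignment. While some clause is false, branch on which of its positive literals is made true, up to depth $k$. This finds a satisfying assignment of weight at most $k$, if there is one, within the stated time.

(c) We use the well-known fact that an admissible set $S$ is preferred if and only if the AF induced by $U=X\setminus S^+$ has no nonempty admissible set. Indeed, there are no attacks between $S$ and $U$, and $S$ attacks all arguments outside $S\cup U$. So the admissible supersets of $S$ are exactly the unions of $S$ with admissible sets of the induced AF.

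Suppose that $S\in\prf(F')$, where $F'$ differs from $F$ in at most $k$ attacks. Let $U$ be the complement of the range of $S$ in $F'$. Let $K$ consist of the targets of the attacks added within $U$ and the sources of the attacks deleted within $U$. An admissible set of $F[U]$ that avoids $K$ gains no attackers and loses none of its own attacks in $F'[U]$. It is therefore admissible in $F'[U]$, and hence empty. Now undo all changes within $U$ and add self-attacks on $K$ instead. This does not increase the number of changes, and it affects neither the range nor the admissibility of $S$. By the fact above, $S$ is still preferred.

It therefore suffices to guess at most $k$ changes, using $O(k\log|X|)$ bits, and to check three conditions. First, $S$ is admissible in the new AF, with some range $X\setminus U$. Second, the only changes within $U$ add self-attacks, say on a set $K$. Third, no nonempty admissible set of $F[U]$ avoids $K$.

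If $F$ is bipartite, then the third condition can be checked in polynomial time, following Dunne~\cite{Dunne07}. The intersection of an admissible set with either side is admissible. For each side $L$, start with $(L\cap U)\setminus K$ and repeatedly remove members that the current set does not defend in $F[U]$. What remains is the largest admissible subset, and the condition holds exactly if it is empty for both sides. This proves membership in $\WP$.

Finally, let $F$ be acyclic, and let $F'$ be the repair given by Lemma~\ref{lem:cost}. Suppose that $F'[U]$ has a nonempty admissible set $T$, and let $v$ be its first member in a topological order of $F$. Since $v$ has no self-attack, it has an earlier attacker in $U$. This attacker is attacked by a still earlier member of $T$, a contradiction. So $S$ is preferred in $F'$. As preferred extensions are complete, the two problems agree.
\end{proof}

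\section{Concluding Remarks}

We have classified the opportunistic repair problem of~\cite{KOS14} for six semantics, with attacks as the units of change. A degree bound gives fixed-parameter tractability for the admissible, complete, and stable semantics, as it does for \textsc{Repair}. For the other three semantics the two problems separate. On bipartite frameworks of maximum degree $3$, changing the set is fixed-parameter tractable, whereas changing the framework is hard even to approximate.

The reason is that a cheap repair may introduce odd cycles, after which the semantics no longer agree. Our positive instances do so with self-attacks. If one allows only changes that preserve bipartiteness, such as deleting or reversing attacks, then on bipartite inputs the preferred, semi-stable, and stage problems are the same as the stable one.

Two restricted cases remain open. On acyclic frameworks of bounded degree, opportunistic repair is fixed-parameter tractable for the preferred semantics and $\Sigk$-complete for the stage semantics, and we do not know its complexity for the semi-stable semantics. Also, our constructions connect many selectors to many copies of a circuit, so they do not settle these three semantics on planar bipartite frameworks.

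\end{document}
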